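# Exact Learning Control from Arbitrarily Slow Output Samples: A Sharp Criterion for Strict-Feedback Systems with Bounded Analytic Uncertainties and Periodic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—This brief determines when a strict-feedback system with unknown nonlinearities and hidden periodic parameters can be identified, and made to track exactly, from output samples taken at an arbitrarily slow fixed rate. The linear part is known and constant, with real eigenvalues. The uncertainty is bounded and analytic on a complex strip in the state, and smooth in time. The input may vary between samples, and the reference is previewed over a fixed horizon. No period, frequency bound or amplitude bound is known.

First, plants that give the same samples under all inputs are shown to differ by a time-dependent translation of the state. They are called aliases if this translation moves the output. Then, one randomized controller is constructed that keeps the state and input bounded. For every plant without an alias in the model class, it drives the continuous-time tracking error and the error of the learned input–output equation to zero almost surely. No controller tracks both members of an alias pair. Finally, for a common period incommensurate with the sampling period, a periodic alias exists exactly when the disturbance is equivalent to a signal added to the output of a time-invariant plant. The results are asymptotic, and no computational efficiency is claimed.

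## I. Introduction

Learning control aims to cancel an uncertainty by acquiring a model of it. Fourier learning laws do so for signals of known period [1]. Kernel adaptive laws achieve asymptotic tracking for matched, time-invariant nonlinearities [2]. Recent internal-model designs treat trigonometric-polynomial disturbances in nonlinear plants [3], and finitely many unknown frequencies from a known interval in linear plants [4]. These designs use continuous measurements.

The task is harder when an unmeasured periodic parameter sits inside an unknown nonlinearity. Chen [5] modeled such terms by feeding a Fourier series expansion into a radial basis function network (FSE-RBFNN). Wang, Li and He [6] stressed the accuracy of the identified nonlinearity. With composite learning and a robust switching law, they obtained global practical finite-time tracking. They need the periods and the full continuous state. Their residual set also contains the norms of the ideal weights, so neither the tracking error nor the identification error is shown to vanish. Two questions remain: i) can both errors be driven to zero when the nonlinearity, the parameter and the period are all unknown, and ii) how much measurement does this require?

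Linear theory suggests a Nyquist limit, and the designs that work beyond it use prior knowledge of the frequencies [7], [8]. A critical sampling rate has also been derived for identifying autonomous nonlinear systems [9]. On the other hand, Kian, Liimatainen and Lin [10] showed that boundary data determine a semilinear parabolic equation up to a translation of the solution, and that nonlinearity can remove this ambiguity. Their work is the closest precedent for the mechanism used here. It concerns uniqueness from a whole family of experiments, whereas a controller has a single trajectory and must eventually stop experimenting.

This brief answers both questions for bounded analytic uncertainties, under Assumptions 1–3 below. Its contributions are as follows.

1. For every sampling period, a model class admits global, almost sure, exact tracking from output samples if and only if it contains no alias pair. One controller tracks and identifies every plant that has no alias (Theorems 1 and 2).
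2. In the fully nonparametric class with one unknown period, the aliased plants are determined completely (Theorem 3). When the two periods are incommensurate, the Nyquist obstruction survives only for disturbances equivalent to an output disturbance.
3. For Gaussian FSE-RBFNN plants of unknown size, and for additive disturbances under a simple nonlinearity condition, no incommensurability is needed. One scalar sample per disturbance period is enough (Theorem 4).

Several tools are borrowed. Lemma 4 follows the universal-input and dimension-counting arguments of Sussmann [11] and Sontag [12]. Control by a model consistent with the data appears in [13], and vanishing random excitation in [14].

*Notation:* $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the $L^\infty$ norm. On $\mathbb T^r=\mathbb R^r/\mathbb Z^r$, $|\cdot|_{\mathbb T}$ is the distance to zero. Unless norm approximation is specified, closed balls of $L^\infty$ carry the weak\* topology, in which they are compact and metrizable.

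## II. Problem Formulation and Lemmas

### A. Problem Formulation

Consider

$$
\dot\eta_i=\sum_{j\le i}A_{ij}\eta_j+F_i(\bar\eta_i,p_i(t))+G_i\eta_{i+1},\quad 1\le i\le n,\qquad y=\eta_1, \tag{1}
$$

where $\bar\eta_i=(\eta_1,\dots,\eta_i)$ and $\eta_{n+1}=u$. The functions $F_i$, the periodic parameters $p_i$ and their periods are unknown. Write (1) as $\dot\eta=A\eta+Bu+f(\eta,t)$.

The only measurements are $y(jh)$, $j=0,1,\dots$, where $h>0$ is arbitrary. Inputs are locally bounded measurable functions. Put

$$N=2n(2n+1),\qquad H=Nh .$$

An interval $[jH,(j+1)H]$ is called a *slot*. The control target is $y(t)-y_d(t)\to0$ as $t\to\infty$ through all real times, with bounded state and input, from every initial state.

**Assumption 1.** The constants $A_{ij}$ and $G_i\ne0$ are known, and the eigenvalues of $A$ are real.

The eigenvalue condition holds when $A_{ij}=0$ for $j\le i$, as in [6].

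**Assumption 2.** For a known $r$, $f(\eta,t)=\varphi(\eta,\nu t)$, where $\nu\in\mathbb R^r$, $\varphi:\mathbb R^n\times\mathbb T^r\to\mathbb R^n$, and $\varphi_i$ depends only on $(\bar\eta_i,\theta)$. For some *unknown* positive integer $M$:

- $|\nu|\le M$;
- $\varphi$ extends holomorphically in $\eta$ to the strip $|\operatorname{Im}\eta|<1/M$;
- on this strip, its $\theta$-derivatives of orders $0,\dots,n$ are bounded by $M$ and are $M$-Lipschitz in $\theta$.

A common period corresponds to $r=1$. Separate periods are covered by $r=n$.

**Assumption 3.** The reference $y_d$ is a fixed $C^n$ function with $y_d,\dots,y_d^{(n)}$ bounded. It is known $4H$ time units ahead.

**Remark 1.** Some growth restriction is unavoidable. Whatever input is chosen on $[0,h]$, the solution of $\dot\eta=\lambda(1+\eta^2)+u$ escapes before time $h$ if $\lambda$ is large. The continuous state feedback of [6] allows such growth, as well as state-dependent $G_i$. Those cases are not covered here.

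A *plant* is a pair $P=(\varphi,\nu)$. Let $\mathcal P_M$ be the set of plants satisfying Assumption 2 with constant $M$, with metric

$$
\operatorname{dist}(P,P')=|\nu-\nu'|+\sum_{l\ge1}2^{-l}\sup_{\eta\in\mathbb R^n,\,|\eta|\le l,\ \theta}|\varphi-\varphi'| .
$$

The time shift $\sigma^tP=(\varphi(\cdot,\cdot+\nu t),\nu)$ satisfies

$$
\operatorname{dist}(\sigma^tP,\sigma^{t'}P')\le \operatorname{dist}(P,P')+M|\nu t-\nu't'|_{\mathbb T}. \tag{2}
$$

Prior knowledge is expressed by a *model class* $\mathcal C=\bigcup_M\mathcal C_M$, where the sets $\mathcal C_M\subset\mathcal P_M$ are closed, increasing and shift invariant. The *full class* has $\mathcal C_M=\mathcal P_M$.

Let $P$ and $Q$ have nonlinearities $f$ and $\tilde f$. A *ripple* of $(P,Q)$ on an interval $I$ is a $C^1$ function $a:I\to\mathbb R^n$ such that

$$
\begin{aligned}
&\tilde f(\eta+a(t),t)-f(\eta,t)=\dot a(t)-Aa(t) &&(\eta\in\mathbb R^n,\ t\in I),\\
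&a_1(jh)=0 &&(jh\in I).
\end{aligned}\tag{3}
$$

Thus $\eta+a$ solves $Q$ whenever $\eta$ solves $P$, with the same input and the same samples. If a ripple exists on $\mathbb R$, then $Q$ is a *twin* of $P$. A twin with $a_1\not\equiv0$ is an *alias*.

### B. Lemmas

**Lemma 1.** The following hold for each $M$.

(a) $\mathcal P_M$ is compact. On bounded time intervals, the solution depends continuously, in the uniform norm, on the plant, the initial state and the input in a ball of $L^\infty$.

(b) The state reached at a fixed time from $x$ under the input $u+sv$ is real analytic in $(x,s)$.

(c) The jet $\xi=(y,\dots,y^{(n-1)})$ equals $\Lambda_P(\eta,t)$, where $\Lambda_P(\cdot,t)$ is a diffeomorphism of $\mathbb R^n$, and

$$
y^{(n)}=b_P(\xi,t)+Gu,\qquad G=G_1\cdots G_n. \tag{4}
$$

The maps $\Lambda_P,\Lambda_P^{-1},b_P$ are jointly continuous in $P$ and their arguments. Any state can be steered to any other in any positive time.

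(d) If $\dot z=Az+\omega$ on an interval of length at most $L$ containing $n$ consecutive sampling instants, then $\|z\|\le C_L(\|\omega\|+\max|z_1(jh)|)$, with the maximum taken over those instants.

(e) In the closure of an orbit $\{\sigma^{jH}(P,Q):j\in\mathbb Z\}$, every forward half-orbit and every backward half-orbit is dense.

*Proof:* (a) The Montel and Arzelà–Ascoli theorems give compactness. They also show that convergence in $\mathcal P_M$ implies locally uniform convergence of derivatives up to order $n$. By Cauchy's estimate, $f$ is globally Lipschitz in $\eta$, uniformly on $\mathcal P_M$. Weak\* convergence of $u$ gives uniform convergence of $\int_0^te^{A(t-s)}Bu\,ds$, and Gronwall's inequality applies.

(b) Small complex perturbations of $(x,s)$ keep the solution in the strip, where it depends holomorphically on parameters.

(c) Inductively, $y^{(i-1)}$ is $G_1\cdots G_{i-1}\eta_i$ plus a function of $(\bar\eta_{i-1},t)$. This triangular form gives the inverse and (4). For steering, choose a polynomial $y$ with the required jets at both ends and solve (4) for $u$.

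(d) A nonzero solution of $\dot z=Az$ has $z_1\not\equiv0$, because $G_i\ne0$. Since the spectrum is real, $z_1$ has at most $n-1$ zeros. Hence $n$ samples determine $z$, and variation of constants gives the bound.

(e) The orbit closure is a continuous image of the closed subgroup of $\mathbb T^{2r}$ generated by $H(\nu_P,\nu_Q)$. All half-orbits of this rotation are dense in that subgroup. ∎

For two plants in $\mathcal P_M$ driven by the same input, the state difference satisfies

$$
\dot z=Az+\tilde f(\eta+z,t)-f(\eta,t). \tag{5}
$$

The forcing in (5) is at most $2M$, *however large the input is*.

**Lemma 2.** Let $I$ be a closed interval of length at least $nh$, possibly $\mathbb R$.

(a) A pair has at most one ripple on $I$.

(b) The pairs in $\mathcal P_M^2$ that have a ripple on $I$ form a closed set. On this set the ripple is uniformly bounded and depends continuously on the pair, locally uniformly in time.

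(c) The orbit closure of a twin pair consists of twin pairs. For each $i$, $\sup_t|a_i|=\limsup_{t\to\infty}|a_i|$, and this number is constant on the orbit closure.

*Proof:* If $a,a'$ are ripples, then $\tilde f(\eta+a,t)-\tilde f(\eta+a',t)$ is independent of $\eta$. A constant increment of a bounded function is zero, as iterating the translation shows. So $a-a'$ solves $\dot z=Az$ and vanishes by Lemma 1(d). This proves (a).

Lemma 1(d) and (3) bound $a$ and $\dot a$ uniformly. The Arzelà–Ascoli theorem, the integrated form of (3) and uniqueness give (b). Part (c) follows from (b) and Lemma 1(e). ∎

A *hypothesis* is a pair $\zeta=(P,x)$ of a plant and an initial state. Its samples under the input $u$ are denoted by $Y_L(\zeta,u)=(y(0),y(h),\dots,y(Lh))$.

**Lemma 3.** Let $L>n$. If $Y_L((P,x),u)=Y_L((Q,\tilde x),u)$ for all $u$, then $(P,Q)$ has a ripple on $[0,(L-n)h]$ with $a(0)=\tilde x-x$.

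*Proof:* Fix $t\in(0,(L-n)h]$. Call two plant–state pairs at time $t$ equivalent, written $\approx$, if all their samples in $(t,Lh]$ agree under every subsequent input.

Let $z$ be the state difference at time $t$ under some input $u$. We claim that

$$(P,\eta)\approx(Q,\eta+z)\quad\text{for every }\eta\in\mathbb R^n .$$

Apply $u$ until time $t-\tau$, and then steer $P$ to $\eta$ at time $t$. By (5), the difference has a Lipschitz constant independent of the input, so its new value at $t$ is $z+O(\tau)$. By assumption, the two resulting states are equivalent. Letting $\tau\to0$ proves the claim.

Suppose another input produces the difference $z'$. Then $(Q,\eta+z)\approx(Q,\eta+z')$ for all $\eta$. By transitivity, $(Q,0)\approx(Q,l(z-z'))$ for every integer $l$. Equivalent states are a bounded distance apart by (5) and Lemma 1(d), so $z=z'$.

The difference is therefore a function $a(t)$ independent of the input. Steering $P$ to an arbitrary $\eta$ at time $t$ and evaluating (5) gives (3). The case $t=0$ follows by continuity. ∎

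An input on $[0,H]$ is *revealing* for $P$ if $x\mapsto Y_N((P,x),u)$ is injective.

**Lemma 4.** For each plant, revealing inputs are norm dense in $L^\infty[0,H]$.

*Proof:* Divide $[0,H]$ into $2n+1$ blocks of length $2nh$. Any two distinct states at the start of a block are distinguished within it by some input. Otherwise Lemma 3 would give a nonzero ripple of $(P,P)$ on an interval of length $nh$, contrary to Lemma 2(a). The distinguishing inputs form a norm-open set, which is norm dense by analyticity along lines.

We choose the input block by block, maintaining this property: after $i$ blocks, the undistinguished pairs of initial states lie in countably many connected analytic submanifolds of $\{x\ne x'\}$, each of dimension at most $2n-i$. It holds for $i=0$.

Pick one pair on each submanifold. Its two states are still distinct at the start of the next block. By Baire's theorem, one input on that block, arbitrarily close to a prescribed one, distinguishes all the picked pairs.

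On each submanifold, the remaining pairs are then zeros of an analytic function $\psi\not\equiv0$, namely the sum of squared sample differences. In a chart, every zero has finite order. It therefore lies in one of the hypersurfaces $\{\partial^\alpha\psi=0,\ \nabla\partial^\alpha\psi\ne0\}$. The dimension drops by one, and isolated points are removed. After $2n+1$ blocks nothing remains. ∎

Let $v_1,v_2,\dots$ list the step functions on dyadic partitions of $[0,3H]$ with rational values in $[-1,1]$. They are weak\* dense in the unit ball. For fixed $R$, define the continuous function

$$
\mu(P,Q,x,u)=\min_{|x'|\le R}\big|Y_{3N}((P,x),u)-Y_{3N}((Q,x'),u)\big|. \tag{6}
$$

**Lemma 5.** Suppose $(P,Q)$ has no ripple on $[H,2H+nh]$. Then for all $x$, $u$ and $s>0$, there is an $m$ with $\mu(P,Q,x,u+sv_m)>0$.

*Proof:* Suppose not. By density, for every $\|v\|\le1$ some initial state $x'$ of $Q$ reproduces the samples of $(P,x)$ under $u+sv$. Use Lemma 4 to fix $v$ on $[0,H]$ so that $u+sv$ is revealing for $Q$. Then $x'$ does not depend on the rest of $v$.

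The two states reached at time $H$ thus give equal samples on $[H,3H]$ for a ball of inputs. By Lemma 1(b), they do so for all inputs. Lemma 3 gives a ripple on $[H,3H-nh]\supset[H,2H+nh]$, a contradiction. ∎

## III. Main Results

### A. Sampled-output learning control law

For a slot boundary $t$, consider all plants $Q\in\mathcal C_M$ and initial states that reproduce the measurements on $[0,t]$ under the applied input. Let $V^M(t)$ be the set of their current versions $(\sigma^tQ,\eta_Q(t))$. These sets increase with $M$.

The disagreement between two hypotheses is the continuous function

$$
D(\zeta,\zeta')=\sup_{\|v\|\le1}|Y_{3N}(\zeta,v)-Y_{3N}(\zeta',v)|. \tag{7}
$$

For $\zeta=(Q,x)$, let $\zeta^u=(\sigma^HQ,\eta_Q(H))$ be its successor under $u$. A supremum over the empty set is zero.

Apply $u=0$ on $[0,H]$ and set $t_1=H$. On the $k$th *frame* $[t_k,t_{k+1}]$, proceed as follows. All random draws are independent.

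**1) Frame length.** A fair coin makes the frame *short*, $t_{k+1}=t_k+H$, or *long*, $t_{k+1}=t_k+4H$.

**2) Nominal input.** Choose any $\zeta_k=(Q_k,x_k)$ from the nonempty set $V^M(t_k)$ with least $M$. Plan the output $\hat y_k=y_d+\chi_k$, with jet $\hat\xi_k$. On the first slot, $\chi_k$ is the polynomial of degree at most $2n-1$ that gives $\hat\xi_k(t_k)=\Lambda_{Q_k}(x_k,0)$ and has zero jet at $t_k+H$. Afterwards $\chi_k=0$. Set

$$
u_k(t)=G^{-1}\big[\hat y_k^{(n)}(t)-b_{Q_k}(\hat\xi_k(t),t-t_k)\big]. \tag{8}
$$

**3) Random probing.** Define

$$
\varepsilon_k=\sup_M2^{-M}\min\Big\{1,\sup_{\zeta,\zeta'\in V^M(t_k)}D(\zeta,\zeta')\Big\}. \tag{9}
$$

In a long frame, draw $m$ with probability $2^{-m}$. Apply $u_k+\varepsilon_kv_m(\cdot-t_k)$ on the first three slots.

**4) Observation.** The last slot of every frame starts at $\tau_k=t_{k+1}-H$. Let $\bar u_k$ be the nominal input on it, shifted to $[0,H]$. Define

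$$
\rho_k(w)=\sup_M2^{-M}\min\Big\{1,\sup D\big(\zeta^{\bar u_k+w},\zeta'^{\,\bar u_k+w}\big)\Big\}, \tag{10}
$$

where the inner supremum is over $\zeta,\zeta'\in V^M(\tau_k)$ with $Y_N(\zeta,\bar u_k+w)=Y_N(\zeta',\bar u_k+w)$. Apply $\bar u_k+w_k$, where $\|w_k\|\le1$ and

$$
\|w_k\|+\rho_k(w_k)\le\inf_{\|w\|\le1}\big(\|w\|+\rho_k(w)\big)+1/k. \tag{11}
$$

Hypotheses that survive this slot have equal samples, so $\varepsilon_{k+1}\le\rho_k(w_k)$.

**Remark 2.** Random probing refutes wrong plants, and the observation slot recovers the unmeasured state. The coin prevents the schedule from locking to a disturbance period. All levels $M$ enter (9) because the simplest consistent models may agree with one another and still be wrong.

**Remark 3.** The law stores all data and optimizes over function classes. Its purpose is to establish what feedback can achieve with this information.

### B. Stability analysis

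**Theorem 1.** Under Assumptions 1–3, apply the above law to any $P\in\mathcal C$ from any initial state.

(i) The state and input are bounded. After time $5H$, the bound is independent of the initial state and of the random draws.

(ii) Almost surely, $\varepsilon_k\to0$ and $\|w_k\|\to0$.

(iii) If $P$ has no alias in $\mathcal C$, then almost surely

$$y^{(i)}(t)-y_d^{(i)}(t)\to0\quad(0\le i<n),$$

and $b_{Q_k}(\xi,t)-b_P(\xi,t_k+t)\to0$ uniformly for $(\xi,t)$ in compact sets.

(iv) If every twin of $P$ in $\mathcal C$ has zero ripple, then almost surely also $x_k-\eta(t_k)\to0$, and $f_{Q_k}(\eta,t)-f(\eta,t_k+t)\to0$ uniformly on compact sets.

*Proof:* Let $P\in\mathcal C_{M^*}$. The true hypothesis belongs to $V^M(t)$ for all $M\ge M^*$, and $\zeta_k\in V^{M^*}(t_k)$. Up to any finite time there are only countably many histories of draws, so the selections raise no measurability issue.

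*Step 1: Boundedness.* By (5) and Lemma 1(d), each state in $V^M(t)$, $t\ge H$, is within a constant $C_M$ of the true state. During a frame, the true state and the nominal model state differ by a solution of $\dot z=Az+\omega$ with $|\omega|\le2M^*+|G_n|$. This difference is therefore uniformly bounded.

At the end of each frame the model's jet is that of $y_d$, so its state is uniformly bounded. Hence $\eta(t_k)$ and $x_k$ are uniformly bounded for $k\ge2$. By Lemma 1(c) and compactness, so are the planned jets, the nominal inputs and the states throughout those frames. Since $t_2\le5H$, this proves (i).

*Step 2: Only twins survive.* Fix $M\ge M^*$ and $\epsilon>0$. Choose $R$ in (6) to bound the true state, the nominal input and all states in $V^M(t)$ for $t\ge5H$.

Let $\mathcal Z\subset\mathcal P_M^2$ be the closed set of pairs with a ripple on $[H,2H+nh]$. Let $\Delta$ be the distance to $\mathcal Z$ in the maximum product metric, and put $K=\{\Delta\ge\epsilon\}$.

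By Lemma 5 with $u=0$ and $s=1$, $D$ is positive for plant pairs in $K$ and states of norm at most $R$. By compactness it is at least some $d_0>0$ there. Put $s_0=2^{-M}\min\{1,d_0\}$. Lemma 5 and a finite subcover now give $m_0$ and $c>0$ such that

$$
\max_{m\le m_0}\mu(P',Q,x,u+sv_m)>c \tag{12}
$$

whenever $(P',Q)\in K$, $|x|\le R$, $\|u\|\le R$ and $s_0\le s\le1$.

Choose $\beta\in(0,\epsilon]$ so that moving $Q$ by at most $\beta$ changes $\mu$ by at most $c/2$, for $|x|\le R$ and $\|u\|\le R+1$. Take a fixed finite net of functions $\varphi$ and a frequency grid of mesh proportional to $1/k$. By (2), this gives a deterministic set $\mathcal N_k\subset\mathcal P_M$ of at most $Ck^r$ plants such that every $Q\in\mathcal P_M$ has some $\bar Q\in\mathcal N_k$ with

$$\operatorname{dist}(\sigma^tQ,\sigma^t\bar Q)\le\beta\qquad(0\le t\le kH).$$

For $\bar Q\in\mathcal N_k$, define the deterministic index set

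$$
J(\bar Q)=\{j\equiv k\ (\mathrm{mod}\ 4):\ 8\le j\le k-4,\ \Delta(\sigma^{jH}(P,\bar Q))\ge2\epsilon\}.
$$

Call $j\in J(\bar Q)$ a *hit* if a long frame starts at $jH$ and at least one of the following holds:

- its amplitude (9) is below $s_0$;
- its applied input $u$ gives $\mu(\sigma^{jH}P,\sigma^{jH}\bar Q,\eta(jH),u)>c$.

Condition on all draws made before time $(j-3)H$. The next frame starts no later than $jH$. At most three short frames followed by a long one place a long frame at $jH$. Its initial state, amplitude and nominal input are fixed before $m$ is drawn. By (12), a hit therefore has conditional probability at least $q=2^{-4-m_0}$.

Whether $j$ is a hit is decided by time $jH$, and the indices are at least four apart. So the probability of no hit is at most $(1-q)^{\#J(\bar Q)}$.

Let $E_k$ be the event that some $Q\in\mathcal C_M$, with some initial state, reproduces the data on $[0,kH]$ and has $\Delta(\sigma^{kH}(P,Q))\ge4\epsilon$. Take such a $Q$ and its $\bar Q$. We show that $J(\bar Q)$ is large and contains no hit.

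Partition $\mathbb T^{2r}$ into $\lceil M/\epsilon\rceil^{2r}$ equal cubes. Some cube contains a fixed fraction of the points $4iH(\nu_P,\nu_Q)$, $0\le i\le(k-8)/4$. Subtract the least index in that cube from the others. For large $k$, this yields at least $\kappa k$ positive indices $i\le(k-8)/4$ with

$$|4iH(\nu_P,\nu_Q)|_{\mathbb T}\le\epsilon/M,$$

where $\kappa>0$ does not depend on $Q$. By (2), each $j=k-4i$ belongs to $J(\bar Q)$.

Now let $j\in J(\bar Q)$, and suppose a long frame starts at $jH$. The pair $\sigma^{jH}(P,Q)$ lies in $K$, and both plants occur in $V^M(jH)$. The amplitude is therefore at least $s_0$. Moreover, $Q$ reproduces the samples of the next three slots. So $\mu=0$ for $Q$, and $\mu\le c/2$ for $\bar Q$. Thus $j$ is not a hit.

A union bound gives, for large $k$,

$$
\Pr(E_k)\le Ck^r(1-q)^{\kappa k}. \tag{13}
$$

By the Borel–Cantelli lemma, almost surely only finitely many $E_k$ occur. This holds simultaneously for all $M\ge M^*$ and $\epsilon=1,\frac12,\frac13,\dots$. Fix such an outcome. It has the following property.

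> **(★)** If slot boundaries $s_i$ tend to infinity, the plant $Q^i$ occurs in $V^M(s_i)$, and $(\sigma^{s_i}P,Q^i)\to(P',Q)$, then $Q$ is a twin of $P'$.

Indeed, for each $j\ge0$ and large $i$, the plant $\sigma^{-jH}Q^i$ occurs in $V^M(s_i-jH)$. Hence $\sigma^{-jH}(P',Q)\in\mathcal Z$. By Lemma 1(e), this extends to all integers $j$. Successive local ripples overlap on intervals of length $nh$, so by Lemma 2(a) they join into a ripple on $\mathbb R$.

*Step 3: The perturbations vanish.* From any subsequence of frames, extract one along which $\sigma^{\tau_k}P\to P'$ and $\bar u_k\to u$. Given $\gamma\in(0,1)$, Lemma 4 provides $\|w\|\le\gamma$ such that $u+w$ is revealing for $P'$.

Fix $M\ge M^*$. Let $(Q,x),(Q',x')$ be any limit of pairs admitted in (10) for this $w$. By (★), $Q$ and $Q'$ are twins of $P'$, with ripples $a$ and $a'$. Their samples under $u+w$ agree. Since this input is revealing for $P'$,

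$$x-a(0)=x'-a'(0).$$

The two limit hypotheses therefore have equal samples at all times under all inputs. In particular, $D$ vanishes on their successors.

By compactness and continuity, the inner supremum in (10) tends to zero for each $M\ge M^*$, and hence for each $M$. The weights $2^{-M}$ then give $\rho_k(w)\to0$. Since $\gamma$ and the initial subsequence were arbitrary, the infimum in (11) tends to zero. Thus $\|w_k\|+\varepsilon_{k+1}\to0$, which is (ii).

*Step 4: Identification and tracking.* Consider any subsequence along which the true hypothesis at $t_k$ tends to $(P',x)$ and $\zeta_k\to(Q,\hat x)$. By (★), $Q$ is a twin of $P'$, with some ripple $a$. By (9) and (ii), $D((P',x),(Q,\hat x))=0$. A revealing input in the unit ball then gives

$$\hat x=x+a(0).$$

By Lemma 1(e), $P$ is a limit of shifts of $P'$ by multiples of $H$. So the orbit closure of $(P',Q)$ contains a pair $(P,Q'')$ with $Q''\in\mathcal C_{M^*}$.

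If $P$ has no alias, Lemma 2(c) now yields $a_1\equiv0$. Hence $b_Q=b_{P'}$, and the two limit hypotheses have identical continuous-time outputs under every input. Under the assumption of (iv), the same argument yields $a\equiv0$. These conclusions hold for every limit point, so compactness proves the identification claims in (iii) and (iv).

For tracking, let $e_k=\max|\xi(t)-\hat\xi_k(t)|$ over the $k$th frame. From any subsequence, extract one on which the frame length is constant and the hypotheses and nominal inputs converge. By (ii), the applied inputs have the same limit as the nominal ones. The limiting outputs coincide, so Lemma 1(a),(c) gives $e_k\to0$ along it. Thus $e_k\to0$.

The true jet is continuous, and $\hat\xi_k(t_{k+1})$ is the jet of $y_d$. The initial jet of $\chi_{k+1}$ therefore has norm at most $e_k+e_{k+1}$. As $\chi_{k+1}$ depends linearly on that jet, on frame $k+1$ we obtain

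$$
\max_{0\le i<n}|y^{(i)}-y_d^{(i)}|\le C(e_k+e_{k+1})\to0 .
$$

This completes the proof. ∎

The tracking conclusion is stable under small sensor errors.

**Corollary 1.** Let $P$ have no alias in $\mathcal C$. Suppose the samples carry a deterministic error sequence bounded by a known $\delta\le1$. Allow a sample mismatch of $\delta$ in the definition of $V^M$, and of $2\delta$ in (10). For each $\gamma>0$ there is $\delta_0>0$, independent of the initial state and of the error sequence, such that $\delta\le\delta_0$ implies $\limsup_{t\to\infty}|y-y_d|\le\gamma$ almost surely.

*Proof:* Step 1 holds with constants uniform in $\delta\le1$. In Step 2, $\mu=0$ becomes $\mu\le2\delta$. So (13) holds for every $(M,\epsilon)$ with $\delta\le c/4$, where $c$ is independent of $\delta$.

If the claim failed, there would be runs with $\delta_i\to0$ and $\limsup|y-y_d|>\gamma$, each satisfying these Borel–Cantelli conclusions. Choose $S_i\ge2iH$ so large that, in run $i$, no event $E_k$ with $kH\ge S_i-iH$ occurs for any $M\le i$ and $1/\epsilon\in\{1,\dots,i\}$ satisfying $\delta_i\le c/4$.

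Then (★) holds for slot boundaries $s_i\ge S_i$, the $i$th being taken in run $i$. Steps 3 and 4 use only (★), Step 1 and equality of the limiting samples, so they apply to these sequences. They give $y-y_d\to0$ along any times exceeding $S_i+12H$, a contradiction. ∎

The condition in Theorem 1(iii) is sharp.

**Theorem 2.** Let $Q$ be an alias of $P$, with ripple $a$. Start $P$ at $x$ and $Q$ at $x+a(0)$. Apply to both the same causal controller based on the samples and the reference, with the same random draws. Then at least one of them satisfies

$$\limsup_{t\to\infty}|y-y_d|\ge\tfrac12\sup_t|a_1(t)|>0.$$

Consequently, under Assumptions 1–3, some controller achieves the control target almost surely for every plant of $\mathcal C$ if and only if $\mathcal C$ contains no alias pair.

*Proof:* By (3) and induction over the sampling intervals, both loops have the same samples and inputs. Their outputs differ by $a_1$, and Lemma 2(c) gives the bound. This proves necessity. Sufficiency is Theorem 1. ∎

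### C. Characterization of aliases

A $T$-periodic plant is *removable* if, for some $g$ and some $T$-periodic $C^1$ function $c$,

$$
f(\eta,t)=g(\eta-c(t))+\dot c(t)-Ac(t). \tag{14}
$$

Then $z=\eta-c$ obeys the time-invariant equation $\dot z=Az+Bu+g(z)$, and $y=z_1+c_1(t)$. The disturbance is merely added to the output.

**Theorem 3.** Let $\mathcal C$ be the full class with $r=1$, and let $P\in\mathcal C$ have period $T$.

(i) If $T/h$ is irrational, then $P$ has an alias if and only if it is removable.

(ii) If $T/h$ is rational, then $P$ has an alias.

*Proof:* Every abelian group has an invariant mean [15]. Thus there is a positive linear functional $\mathcal M$ on bounded functions on $\mathbb R^n$ that is translation invariant and satisfies $\mathcal M1=1$. Put $d(t)=\mathcal Mf(\cdot,t)$, componentwise. By the uniform bounds in Assumption 2, $d$ is $C^n$ with Lipschitz $n$th derivative.

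Suppose $T/h$ is irrational and $Q$ is an alias of period $\tilde T$, taking $\tilde T=T$ if $Q$ is time invariant. Define $\tilde d$ likewise. Applying $\mathcal M$ to (3) gives

$$\dot a=Aa+\tilde d-d .$$

Let $\langle d\rangle$ be the time average of $d$. Since $A$ has real spectrum, Fourier series give a $T$-periodic solution of $\dot c=Ac+d-\langle d\rangle$. Construct $\tilde c$ from $\tilde d$ in the same way.

The function $e=a-\tilde c+c$ is bounded on $\mathbb R$, and $\dot e-Ae$ is constant. So $\dot e$ is a bounded solution of $\dot z=Az$ on $\mathbb R$. It is constant because the spectrum is real, and zero because $e$ is bounded. Hence

$$
a=\tilde c-c+e,\qquad e\ \text{constant}. \tag{15}
$$

If $\tilde T/T$ were rational, $a_1$ would have a period incommensurate with $h$. It vanishes at all $jh$, which are dense modulo that period, so it would vanish identically. Therefore $\tilde T/T$ is irrational. By (3) and (15),

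$$
f(\eta+c,t)-\dot c+Ac=\tilde f(\eta+\tilde c+e,t)-\dot{\tilde c}+A(\tilde c+e).
$$

The left side has period $T$ and the right side has period $\tilde T$. Both are continuous, so both equal a function $g(\eta)$ independent of time. This is (14).

Conversely, assume (14). Then $\dot c=Ac+d-\mathcal Mg$, so $c$ has one more derivative than $d$. Also, $g$ is a translate of $f(\cdot,0)$ plus a constant. Define

$$
\tilde c(t)=\begin{cases}c\big((1+T/h)t\big),&c_1\text{ nonconstant},\\ \big(c_1+\sin(2\pi t/h),0,\dots,0\big),&c_1\text{ constant}.\end{cases}
$$

In both cases $\tilde c$ is periodic, $\tilde c_1(jh)=c_1(jh)$, and $\tilde c_1\not\equiv c_1$. In the first case, the last fact holds because the least periods differ. The plant $\tilde f=g(\eta-\tilde c)+\dot{\tilde c}-A\tilde c$ belongs to $\mathcal C$ and is an alias with ripple $\tilde c-c$. This proves (i).

For (ii), take $a=(\sin(2\pi t/h),0,\dots,0)$ and $\tilde f(\eta,t)=f(\eta-a,t)+\dot a-Aa$. This plant is periodic because $T/h$ is rational. ∎

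A nonremovable periodic plant is thus tracked exactly, in the full class with $r=1$, for all but countably many $h$. Structural knowledge removes even these exceptions.

**Theorem 4.** Let $r$, $h$ and the unknown frequencies be arbitrary.

(i) Let $\mathcal C_M$ consist of the plants in $\mathcal P_M$ with $|\varphi(\eta,\theta)|\le M/(1+|\eta_1|)$ for real $\eta$. Every twin pair in $\mathcal C$ has zero ripple, so all parts of Theorem 1 apply. With $r=n$, this class contains every plant whose $F_i$ are Gaussian FSE-RBFNNs, with any finite numbers of nodes and harmonics.

(ii) Let $\mathcal C_M$ consist of the plants in $\mathcal P_M$ with $\varphi=g(\eta)+d(\theta)$. Suppose there is no vector $v$ with $v_1\ne0$ such that $g(\eta+sv)=g(\eta)$ for all $\eta$ and all real $s$. Then the plant has no alias in $\mathcal C$.

*Proof:* Both families are closed, increasing and shift invariant.

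(i) Letting $\eta_1\to\infty$ in (3) gives $\dot a=Aa$, so $a=0$ by Lemma 1(d). This parallels [10, Corollary 2.1], where a known value of the nonlinearity fixes the translation. A Gaussian FSE-RBFNN is a finite sum of Gaussians in $\bar\eta_i$ with smooth periodic coefficients. It is bounded on strips and has the required decay.

(ii) By (3), $\tilde g(\eta+a(t))-g(\eta)$ is independent of $\eta$. Comparing times $t$ and $0$ shows that $g(\eta+a(t)-a(0))-g(\eta)$ is independent of $\eta$, and hence zero by boundedness.

So the continuous path $a(t)-a(0)$ lies in the closed group of periods of $g$. It stays in the identity component, which is a linear subspace. By hypothesis this subspace lies in $\{v_1=0\}$, so $a_1(t)=a_1(0)=0$. ∎

## IV. Worked Examples

The following examples are exact calculations. No numerical simulation is reported.

The mechanism is visible for $\dot y=\sin y+p(t)+u$. A small input variation $v$ changes $y(h)$, to first order, by

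$$
\int_0^hW(s)v(s)\,ds,\qquad W(s)=\exp\int_s^h\cos y(\tau)\,d\tau .
$$

Thus $\cos y(s)=-W'(s)/W(s)$, and the sensitivity of one sample records the motion between samples. For a linear plant, $W$ does not depend on that motion.

Next consider a variant of the pendulum in [6], with a bounded velocity term:

$$
\dot\eta_1=\eta_2,\qquad \dot\eta_2=-19.6\sin\eta_1+p_1(t)\tanh\eta_2+p_2(t)+2u. \tag{16}
$$

Let $(p_1,p_2)$ be smooth, nonconstant and $T$-periodic. Suppose (14) held. Differentiating its second component with respect to $\eta_1$ shows that $c_1$ is constant. Its first component then makes $c_2$ constant, so $p_1$ and $p_2$ would be constant.

Hence (16) is not removable. Whenever $T/h$ is irrational, samples of the angle suffice for exact tracking, however many disturbance cycles pass between samples. The controller is not told the sine, the hyperbolic tangent, $p_1$, $p_2$ or $T$. If $p_1$ is constant and the disturbance is known to be additive, Theorem 4(ii) also allows $h=T$.

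Now delete both nonlinear terms, leaving $\ddot y=p_2(t)+2u$. For $\omega>0$, the disturbances $-\omega^2\cos\omega t$ and $-\tilde\omega^2\cos\tilde\omega t$, with $\tilde\omega=\omega+2\pi/h$, form an alias pair with $a_1=\cos\tilde\omega t-\cos\omega t$. By Theorem 2, no controller tracks both. It is the unknown nonlinearity that makes (16) learnable.

## V. Conclusion

For strict-feedback systems with a known linear part of real spectrum and bounded analytic uncertainties, aliasing is the only obstruction to exact learning control from output samples, given intersample actuation and finite preview. One controller with vanishing perturbations tracks every alias-free plant and identifies its input–output equation almost surely. For a common period incommensurate with the sampling period, the aliased plants in the full periodic class are exactly those equivalent to a time-invariant plant with an output disturbance. Convergence rates, efficient implementations and uncertainties of linear growth are not addressed here.
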